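\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[numbers]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tL}{\tilde L}

\title{A short proof that the permutation points of a deep network\\
are connected by equal-loss valleys}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At a permutation point of a neural network, some neurons of one hidden layer
coincide. According to Brea, Simsek, Illing and Gerstner (2019), these points are
critical, lie on plateaus, are joined to all their relabellings in that layer at
constant loss, and are far more numerous than the equivalent global minima when
the layer is wide. We give short, self-contained proofs. Connectivity follows,
without carrying out any exchange of neurons, because a symmetry that fixes one
point of a valley preserves the whole valley. Criticality follows from the same
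symmetries, and all counting formulas are read off one power series. The original
argument that the entire plateau is critical has a gap. We prove this statement
for the permutation points produced by the original merging procedure, and show
that it fails for arbitrary duplicates of local minima.
\end{abstract}

\section{Introduction}

The $n_k$ neurons in hidden layer $k$ of a network can be labelled in $n_k!$
ways, all of which give the same function. Brea et al.~\cite{brea} asked how
these labellings are linked in the loss landscape. They pull two neurons together
while keeping the loss locally minimal, and call the result a permutation point.
A point at which $K$ neurons are copies of others has order $K$. Their main
theorem, spread over Sections~4.2 and~4.3 of \cite{brea}, describes the valleys
through these points, their local geometry, and their number.

We prove its three parts as follows.

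(i) \emph{Valleys.} A permutation point of order $K$ lies on an equal-loss
plateau of dimension $Kn_{k+1}$, from which every relabelling of the layer can be
reached at constant loss (property (ii) and Proposition~2 of \cite{brea}).
Instead of building exchanges and chaining them, we exhibit one fixed point for
each generator of the symmetric group. This treats all orders $K$ at once.

(ii) \emph{Criticality.} Permutation points are critical. Our proof computes no
derivative of the network and needs no induction on $K$. Moreover, the plateau of
a first-order point obtained by merging consists of critical points, so the
Hessian has at least $n_{k+1}$ vanishing eigenvalues (property (i) of
\cite{brea}).

(iii) \emph{Counting.} Layer $k$ contributes at least $2^{-K}\binom{n_k-K}{K}$
permutation points of order $K$ per equivalent global minimum, with exact values
for $K\le3$ and growth like $n_k^K$ (Proposition~1 and Lemma~1 of \cite{brea}).
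One power series replaces a case analysis over six partitions and Stirling's
formula, and gives a stronger bound.

Two corrections to \cite{brea} are needed. First, its proof of property (i)
assumes that every redistribution of output weights preserves criticality. This
is false for a general duplicate of a local minimum, so a correct proof must use
how the point was obtained. Ours does, and for this one statement it is longer
than the original sketch. Second, \cite{brea} quotes as known that the Hessian at
a first-order permutation point has at most one negative eigenvalue. This is
false even for points obtained by merging, and we do not claim it.
Appendix~\ref{app} gives both counterexamples.

\section{Related Work}

\paragraph{Paths between relabellings.}
The two elementary moves that we use are those of \cite{brea,kuditipudi}. Brea et
al.\ exchange two neurons in six steps and then iterate. The closest later work
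is by \c{S}im\c{s}ek et al.~\cite{simsek}, who decompose an equal-loss set into
affine subspaces, join neighbouring subspaces by three segments, and pass from
neighbour to neighbour. Spare neurons serve the same purpose in
\cite{kim,eshima}. The fixed-point principle that we use instead is a standard
fact about group actions. For a single transposition it amounts to the reflected
path in Section~4.1 of \cite{brea}.

\paragraph{Critical points from duplicated neurons.}
Fukumizu and Amari~\cite{fa} showed that duplicating a neuron preserves
criticality. Extensions to deep networks use a reparametrization
\cite{fukumizu19} or the backpropagation equations \cite{zhang}, and \cite{ding}
classifies the resulting points for shallow networks with scalar output. Our
argument is the linear case of Palais' principle of symmetric criticality
\cite{palais}. Its first half, that the gradient is tangent to the symmetric
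subspace, appears in Section~2 of \cite{simsek}. The matrices $F$ and $G$ below,
and the block form of the Hessian, are known \cite{fukumizu19,petzka}; the
condition $F=0$ arises there in deciding when a duplicate is a local minimum. Our
coordinates for a pair of neurons are essentially those of \cite{martinelli}. We
know of no earlier proof that merging forces $F=0$.

\paragraph{Counting.}
An exact count of the ways to duplicate neurons, with its asymptotics, is in
\cite{simsek}. The generating function for surjections is classical
\cite[Section~1.9]{stanley}.

\section{Preliminaries}

Consider a network with layer widths $n_0,\dots,n_d$, componentwise activation
$g$, and
\[
f(x;\theta)=W^{(d)}g\big(\cdots g(W^{(1)}x+b^{(1)})\cdots\big)+b^{(d)},
\qquad
L(\theta)=\frac1N\sum_{\mu=1}^N\ell\big(y^\mu,f(x^\mu;\theta)\big).
\]
Fix a hidden layer $k$ and put $n=n_k$. Its neuron $i$ has an \emph{input vector}
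$w_i$ (row $i$ of $W^{(k)}$, with the bias appended) and an \emph{output vector}
$a_i\in\R^{n_{k+1}}$ (column $i$ of $W^{(k+1)}$). These vectors enter $f$ only
through
\begin{equation}\label{eq:layer}
\sum_{i=1}^n a_i\,g(w_i\cdot z),
\end{equation}
where $z$ is the output of layer $k-1$ with a $1$ appended. The symmetric group
$S_n$ relabels the pairs $(w_i,a_i)$. It acts by orthogonal linear maps and
preserves $f$. By \eqref{eq:layer}, two moves along straight segments also
preserve $f$:
\begin{itemize}
\item[(M1)] changing $w_i$ when $a_i=0$;
\item[(M2)] changing the output vectors of neurons that share an input vector,
with their sum held fixed.
\end{itemize}

\paragraph{Permutation points.}
Let $1\le K<n$ and $r=n-K$. The \emph{small network} has $r$ neurons $(u_j,c_j)$
in layer $k$, full parameter vector $\eta$, and loss $\tL(\eta)$. A surjection
$s:\{1,\dots,n\}\to\{1,\dots,r\}$ divides the $n$ neurons into \emph{groups}
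$s^{-1}(j)$. The \emph{plateau} $\Pi_s(\eta)$ is the set of $\theta$ with
\begin{equation}\label{eq:plateau}
w_i=u_{s(i)}\quad(1\le i\le n),\qquad
\sum_{i\in s^{-1}(j)}a_i=c_j\quad(1\le j\le r),
\end{equation}
and all other parameters as in $\eta$. Let $\theta_s(\eta)$ be the point of
$\Pi_s(\eta)$ at which each group shares its $c_j$ equally. When $\eta$ is a
local minimum, or any critical point, of $\tL$, we call $\theta_s(\eta)$ a
\emph{permutation point of order $K$}.

\paragraph{Merging.}
For $K=1$ there is a single group $\{l,m\}$ of size two. Section~4.1 of
\cite{brea} constructs permutation points by lowering $\|w_l-w_m\|$ to zero,
minimizing $L$ locally at each distance, and finally equalizing $a_l$ and $a_m$.
Accordingly, we say that $\theta_s(\eta)$ is \emph{obtained by merging} if some
point of $\Pi_s(\eta)$ is the limit of a sequence of points with $w_l\ne w_m$,
each a local minimum of $L$ among the points with the same value of
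$\|w_l-w_m\|$.

\paragraph{Regularity.}
Only Proposition~2 needs any. In its part (i), $g$ and $\ell(y^\mu,\cdot)$ are
assumed differentiable near the values at which the network $\eta$ evaluates them
on the training set. In part (ii) they are assumed $C^2$ there. Then $L$ has the
same regularity near $\Pi_s(\eta)$. This includes ReLU networks away from their
kinks.

\section{Main results}

\subsection{Equal-loss permutation paths}

{\bf Proposition 1.} {\it Let $\eta$ be any parameter vector of the small
network.

(i) Each $\Pi_s(\eta)$ is an affine space of dimension $Kn_{k+1}$ on which
$L=\tL(\eta)$.

(ii) Any two points of $\bigcup_s\Pi_s(\eta)$ are joined by a smooth path along
which $f$, and hence $L$, is constant.}

\medskip\noindent
In particular, a permutation point is joined at constant loss to its images under
all $n!$ relabellings. For any prescribed $i\neq j$, these include a permutation
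point at which neurons $i$ and $j$ coincide.

\medskip\noindent{\bf Proof.}
(i) In \eqref{eq:plateau}, all but one output vector in each group can be chosen
freely, which leaves $n-r=K$ free vectors. The sum \eqref{eq:layer} equals that
of the small network.

(ii) Call two points equivalent if a polygonal path with constant $f$ joins them,
and call the equivalence classes \emph{valleys}. Relabellings map valleys onto
valleys. Since distinct valleys are disjoint, \emph{a relabelling that fixes one
point of a valley maps that valley onto itself.}

Let $\theta^\circ$ be $\eta$ with $K$ neurons $(0,0)$ appended, and let $C$ be
its valley. Given $i<n$, start at $\theta^\circ$, move $w_n$ to $w_i$ by (M1),
and equalize $a_n$ and $a_i$ by (M2). The result is a point of $C$ fixed by the
transposition $(i\;n)$. These transpositions generate $S_n$, so every relabelling
preserves $C$.

Now take a point of any $\Pi_s(\eta)$. Give each $c_j$ to one member of its group
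by (M2), and move the input vectors of the other members to $0$ by (M1). The
result is a relabelling of $\theta^\circ$, so it lies in $C$. Hence $C$ contains
every $\Pi_s(\eta)$. Finally, a polygonal path becomes $C^\infty$ when each
segment is traversed with a smooth time change whose derivatives all vanish at
both ends. (q.e.d.)

\medskip
The consequence for global minima is immediate. Suppose that a path $\gamma$ with
loss at most $E$ leads from a minimum $\theta^*$ to $C$, and let $\pi\in S_n$.
Following $\gamma$, crossing $C$, and returning along $\pi\gamma$ joins
$\theta^*$ to $\pi\theta^*$ with loss at most $E$.

\subsection{Criticality of permutation points and their plateaus}

{\bf Proposition 2.} {\it

(i) If $\nabla\tL(\eta)=0$, then $\nabla L(\theta_s(\eta))=0$, for every $K$ and
$s$.

(ii) If $K=1$ and $\theta_s(\eta)$ is obtained by merging, then every point of
the $n_{k+1}$-dimensional plateau $\Pi_s(\eta)$ is critical, and the Hessian of
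$L$ there has at least $n_{k+1}$ vanishing eigenvalues.}

\medskip\noindent{\bf Proof.}
(i) The range $V$ of the linear map $\theta_s$ is exactly the set of vectors
fixed by all relabellings within groups. These relabellings are orthogonal,
preserve $L$ and fix $\theta_s(\eta)$, so they fix the gradient at that point.
The gradient therefore lies in $V$. It is also orthogonal to $V$, because
$L\circ\theta_s=\tL$ is critical at $\eta$. So it is zero.

(ii) Write $w_l,w_m=u\pm v$ and $a_l,a_m=(c\pm\beta)/2$. Together with the
remaining parameters, $(u,c)$ forms a parameter vector $\eta'$ of the small
network, and $(\eta',v,\beta)$ are linear coordinates. The plateau is
$\{\eta'=\eta,\ v=0\}$. The pair contributes
\begin{equation}\label{eq:pair}
c\,\frac{g_++g_-}{2}+\beta\,\frac{g_+-g_-}{2},
\qquad g_\pm=g\big((u\pm v)\cdot z\big),
\end{equation}
to \eqref{eq:layer}. At $v=0$ this does not depend on $\beta$, and its
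$v$-derivative $\beta\,g'(u\cdot z)z^\top$ is linear in $\beta$. By the chain
rule,
\begin{equation}\label{eq:grad}
\nabla L(\eta,0,\beta)=\big(\nabla\tL(\eta),\;F^\top\beta,\;0\big)
\end{equation}
for a constant matrix $F$, which is the mixed Hessian block
$\partial_v\nabla_\beta L$ on the plateau.

Let $(\eta',\delta e,\beta')$, with $\|e\|=1$ and $0<\delta\to0$, run through the
sequence of constrained local minima. At these points $\nabla_{\eta'}L=0$ and
$\nabla_\beta L=0$. The first equation gives $\nabla\tL(\eta)=0$ in the limit.
Since $\nabla_\beta L$ also vanishes whenever $v=0$, integrating the mixed block
from $v=0$ to $v=\delta e$ turns the second equation into
\[
0=\delta\,\big(Fe+o(1)\big).
\]
Next, for unit vectors $e'\perp e$ and $\xi\in\R^{n_{k+1}}$, the function
\[
h(\alpha,t)=L\big(\eta',\;\delta(e\cos\alpha+e'\sin\alpha),\;\beta'+t\xi\big)
\]
has a local minimum at $(0,0)$, so $h_{\alpha t}^2\le h_{\alpha\alpha}h_{tt}$
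there. We have $h_{\alpha\alpha}=O(\delta)$, because $v$ moves on a circle of
radius $\delta$. We have $h_{tt}=O(\delta^2)$, because \eqref{eq:pair} is affine
in $\beta$ with slope $O(\delta)$. Hence, uniformly in $e'$ and $\xi$,
\[
\delta^2\big(\xi^\top Fe'+o(1)\big)^2=h_{\alpha t}^2=O(\delta^3).
\]
Thus the constant matrix $F$ has norm $o(1)$ both on $e$ and on $e^\perp$, which
forces $F=0$. By \eqref{eq:grad}, the gradient vanishes on the whole plateau.
Differentiating along the plateau shows that its $n_{k+1}$ directions lie in the
kernel of the Hessian. (q.e.d.)

\medskip
For $n_{k+1}=1$ and $c\ne0$, merging is not needed: \eqref{eq:pair} gives
$\nabla_u\tL=F^\top c$, so $F=0$ at every critical $\eta$. This recovers the
critical line of \cite{fa}.

\subsection{Counting permutation points of every order}

As in \cite{brea}, assume that the input vectors within each hidden layer are
pairwise distinct, both in $\eta$ and at a global minimum of $L$. Relabelling all
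hidden layers then yields $\prod_{j=1}^{d-1}n_j!$ equivalent global minima. Let
$T(K,n)$ be the number of points obtained from the $\theta_s(\eta)$, for all $s$,
by relabelling all hidden layers, divided by this product. Write $[x^K]$ for the
coefficient of $x^K$.

\medskip\noindent{\bf Proposition 3.} {\it For $1\le K<n$ and $r=n-K$,
\begin{equation}\label{eq:T}
T(K,n)=[x^K]\Big(1+\frac{x}{2!}+\frac{x^2}{3!}+\cdots\Big)^{r}.
\end{equation}

(i) For $K=1,2,3$ this equals, respectively,
\[
\frac r2,\qquad \frac r6+\frac14\binom r2,\qquad
\frac r{24}+\frac16\binom r2+\frac18\binom r3 .
\]

(ii) For every $K$,
\[
\frac1{2^K}\binom{n-K}{K}\;\le\;\frac{(n-K)^K}{2^KK!}\;\le\;T(K,n)\;\le\;
\frac1{2^K}\binom{n-1}{K}.
\]
For fixed $K$ and $n\to\infty$, all four quantities are asymptotic to
$n^K/(2^KK!)$.}

\medskip\noindent{\bf Proof.}
Relabelling layer $k$ only replaces $s$ by another surjection. Each counted point
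determines $s$ and the relabellings of the other layers. Indeed, going up from
the input, undo the operation already identified on the columns of $W^{(j)}$ (for
$j=k+1$, add the columns in each group), and match the resulting input vectors to
the distinct ones of $\eta$. So $n!\,T(K,n)$ is the number of surjections. Those
with group sizes $1+j_1,\dots,1+j_r$, where $j_1+\dots+j_r=K$, number
$n!/\prod_i(1+j_i)!$. Summing gives \eqref{eq:T}.

(i) Expand $(1+p)^r$ with $p=x/2+x^2/6+x^3/24+\cdots$, using
$p^2=x^2/4+x^3/6+\cdots$ and $p^3=x^3/8+\cdots$.

(ii) Since $2^j\le(j+1)!\le2^jj!$, the coefficients of $1+p$ lie between those of
$e^{x/2}$ and $(1-x/2)^{-1}$. Taking $r$-th powers gives the last two
inequalities. The first is $\binom rK\le r^K/K!$. The two outer bounds are
polynomials in $n$ with leading term $n^K/(2^KK!)$. (q.e.d.)

\medskip
At a counted point, $k$ is the only hidden layer with repeated input vectors, so
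different layers contribute different points. Given one such $\eta$ for each
layer, the total ratio is therefore at least
$\sum_{k=1}^{d-1}2^{-K}\binom{n_k-K}{K}$, which is the bound announced in
\cite{brea}. Part (ii) also identifies the constant in Lemma~1 of \cite{brea} as
$1/(2^KK!)$; the computation there carries a spurious factor $e^{-K}$.

\section{Discussion}

Both the connectivity and the criticality of permutation points come from one
observation: a symmetry that fixes a point also preserves the valley through it
and the gradient at it. Unwinding the proof of Proposition~1 gives paths of the
same kind as in \cite{brea,simsek}. The saving is that no exchange has to be
carried out and no intermediate labelling has to be tracked.

Criticality of the whole plateau does not follow from symmetry alone. By
\eqref{eq:grad}, for critical $\eta$ it is equivalent to $F=0$, and the merging
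procedure can converge only to plateaus that satisfy this condition. Whether the
procedure converges from a given minimum is a separate question, settled neither
in \cite{brea} nor here.

\appendix
\section{Two counterexamples}\label{app}

These examples justify the two corrections in the introduction. They are not used
in the proofs above.

Take a scalar input, one hidden layer with $n=2$ and $r=1$, activation
$g=\tanh$, and $q$ outputs. Let $L=\frac12\sum_\mu\|f(x^\mu)-y^\mu\|^2$ and
$z^\mu=(x^\mu,1)$. Let $\eta$ have $u=(1,0)$, $c=e_1$ and output bias $0$, where
$e_1,\dots,e_q$ is the standard basis.

The seven functions $1,\ g,\ g',\ xg',\ g'',\ xg'',\ x^2g''$ are linearly
independent. Indeed, letting $x\to\pm\infty$ removes the first two from any
linear relation. Dividing the rest by $g'$ and using $g''=-2gg'$ leaves
$P(x)+Q(x)\tanh x=0$ with polynomials $P,Q$, and both vanish because $\tanh$ is
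not rational. Choose seven inputs $x^\mu$ on which the functions remain
independent.

The targets let us choose the errors $\epsilon^\mu=f(x^\mu;\eta)-y^\mu$ freely.
We can therefore arrange $\sum_\mu\epsilon^\mu=\sum_\mu\epsilon^\mu g(x^\mu)=0$
while prescribing any $q\times2$ matrix $F$ and any symmetric $2\times2$ matrix
$G$ in
\[
F=\sum_\mu g'(x^\mu)\,\epsilon^\mu (z^\mu)^\top,\qquad
G=\sum_\mu (c\cdot\epsilon^\mu)\,g''(x^\mu)\,z^\mu(z^\mu)^\top .
\]
This $F$ is the matrix in \eqref{eq:grad}. If $F^\top c=0$, then $\eta$ is
critical for $\tL$. Now scale all errors by $\rho$. At $\rho=0$ the Hessian form
of $\tL$ in a direction $(\dot u,\dot c,\dot b)$ is
\[
\sum_\mu\big\|\dot b+\dot c\,g(x^\mu)+c\,g'(x^\mu)\,\dot u\cdot z^\mu\big\|^2,
\]
which is positive definite by independence. So for small $\rho>0$ the Hessian
$\nabla^2\tL(\eta)$ is positive definite, and $\eta$ is a strict local minimum.

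The loss is invariant under $(v,\beta)\mapsto(-v,-\beta)$, so its Hessian at the
permutation point has no terms mixing $\eta'$ with $(v,\beta)$. By
\eqref{eq:pair}, it is the direct sum of $\nabla^2\tL(\eta)$ and the form
\begin{equation}\label{eq:odd}
v^\top Gv+2\beta^\top Fv .
\end{equation}
The numbers of negative and vanishing eigenvalues do not depend on the choice of
linear coordinates.

\subsection{Without merging, the plateau need not be critical}

Take $q=3$, $G=0$, and $F$ with columns $\rho e_2$ and $\rho e_3$. Then
\eqref{eq:odd} is $2\rho(\beta_2v_1+\beta_3v_2)$. The Hessian has exactly one
vanishing eigenvalue, although $n_{k+1}=3$. By \eqref{eq:grad}, the critical
points on the plateau form only the line $\beta_2=\beta_3=0$.

\subsection{With merging, there can be two negative eigenvalues}

Take $q=1$, $F=0$ and $G=-\rho I$. By \eqref{eq:odd}, the Hessian has two
negative eigenvalues. It remains to show that the point is obtained by merging.
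Use the coordinates
\[
w_1=u+(1-\lambda)\Delta,\quad w_2=u-\lambda\Delta,\quad
a_1=\lambda c,\quad a_2=(1-\lambda)c,
\]
valid for $c\neq0$, and let $\eta'$ collect $u$, $c$ and the output bias. Let $B$
be a small closed ball about $\eta$ on which $c\ne0$ and $\eta$ is the only
minimizer of $\tL$. For $\|\Delta\|=\delta$, Taylor expansion gives
\[
L=\tL(\eta')+\tfrac12\lambda(1-\lambda)\,\Delta^\top G(\eta')\Delta+O(\delta^3)
\]
uniformly for $(\eta',\lambda)\in B\times[0,1]$, where $G(\eta')$ is continuous
and $G(\eta)=-\rho I$.

For each $\delta$, minimize $L$ over the compact set
$B\times[0,1]\times\{\|\Delta\|=\delta\}$. As $\delta\to0$, the minimizers
satisfy $\eta'\to\eta$, so their loss is at least
$\tL(\eta)-\frac12\rho\lambda(1-\lambda)\delta^2+o(\delta^2)$. The choice
$(\eta',\lambda)=(\eta,\frac12)$ has loss
$\tL(\eta)-\frac18\rho\delta^2+o(\delta^2)$. Comparing the two forces
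$\lambda\to\frac12$. For small $\delta$ the minimizers therefore have
$(\eta',\lambda)$ in the interior of $B\times[0,1]$. They are local minima at
fixed distance $\delta$, and they converge to the permutation point.

\begin{thebibliography}{99}

\bibitem{brea} J.~Brea, B.~Simsek, B.~Illing and W.~Gerstner.
Weight-space symmetry in deep networks gives rise to permutation saddles,
connected by equal-loss valleys across the loss landscape.
arXiv:1907.02911, 2019.

\bibitem{kuditipudi} R.~Kuditipudi, X.~Wang, H.~Lee, Y.~Zhang, Z.~Li, W.~Hu,
S.~Arora and R.~Ge. Explaining landscape connectivity of low-cost solutions for
multilayer nets. arXiv:1906.06247, 2019.

\bibitem{simsek} B.~\c{S}im\c{s}ek, F.~Ged, A.~Jacot, F.~Spadaro, C.~Hongler,
W.~Gerstner and J.~Brea. Geometry of the loss landscape in overparameterized
neural networks: symmetries and invariances. ICML, 2021. arXiv:2105.12221.

\bibitem{kim} S.~Kim, A.~Mishkin and M.~Pilanci. Exploring the loss landscape of
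regularized neural networks via convex duality. arXiv:2411.07729, 2024.

\bibitem{eshima} H.~Eshima and M.~Yamada. Effects of width-dependent model
hyperparameters and $\ell_2$-regularization on the loss landscape of two-layer
ReLU networks. arXiv:2607.16720, 2026.

\bibitem{fa} K.~Fukumizu and S.~Amari. Local minima and plateaus in hierarchical
structures of multilayer perceptrons. \emph{Neural Networks} 13:317--327, 2000.

\bibitem{fukumizu19} K.~Fukumizu, S.~Yamaguchi, Y.~Mototake and M.~Tanaka.
Semi-flat minima and saddle points by embedding neural networks to
overparameterization. arXiv:1906.04868, 2019.

\bibitem{zhang} Y.~Zhang, Y.~Li, Z.~Zhang, T.~Luo and Z.-Q.~J.~Xu. Embedding
principle: a hierarchical structure of loss landscape of deep neural networks.
arXiv:2111.15527, 2021.

\bibitem{ding} T.~Ding, D.~Li and R.~Sun. A geometric characterization of the
stationary plateau for two-layer neural networks. arXiv:2606.04327, 2026.

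\bibitem{palais} R.~S.~Palais. The principle of symmetric criticality.
\emph{Communications in Mathematical Physics} 69:19--30, 1979.

\bibitem{petzka} H.~Petzka and C.~Sminchisescu. Non-attracting regions of local
minima in deep and wide neural networks. \emph{Journal of Machine Learning
Research} 22(143):1--34, 2021.

\bibitem{martinelli} F.~Martinelli, A.~van Meegen, B.~\c{S}im\c{s}ek,
W.~Gerstner and J.~Brea. Flat channels to infinity in neural loss landscapes.
NeurIPS, 2025. arXiv:2506.14951.

\bibitem{stanley} R.~P.~Stanley. \emph{Enumerative Combinatorics}, Volume~1,
second edition. Cambridge University Press, 2012.

\end{thebibliography}
\end{document}
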